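\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\title{\Large Momentum Preconditioning without a Condition Number:\\ Sampling Smooth Gibbs Measures with $\tO(d^{3/2})$ Gradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that a Gibbs measure on $\R^d$ with a smooth convex potential can be sampled to total variation error $\varepsilon$ with $\tO(d^{3/2})$ gradient queries, or with $\tO(d^{5/2})$ function values. No warm start or prior rounding is needed, and the gradient may grow superlinearly. The condition number, the bounds on the first three derivatives and $1/\varepsilon$ enter only through logarithms. The best earlier guarantee of this kind uses $\tO(d^3)$ function values and passes through isotropic rounding. Our sampler is a kinetic process whose momentum preconditioner is learned from polylogarithmically many samples and Hessians, without estimating a covariance matrix. For a $\varrho$-semiconvex potential with polynomially growing derivatives and log-Sobolev constant $C_{\rm LS}$, we obtain $\tO((1+\varrho C_{\rm LS})d^{3/2})$ gradient queries, whatever the degree of growth.
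\end{abstract}

\section{Introduction}

Optimisers such as Shampoo and Muon precondition the gradient or the momentum so that steep and flat directions advance at comparable speeds \citep{GKS,Muon}. \citet{MS} carry this idea over to sampling from a Gibbs measure
\[
\pi(dx)\propto e^{-U(x)}\,dx .
\]
They choose the kinetic energy of an underdamped Langevin system so that its velocity is a smoothed Muon update. They prove geometric ergodicity of the diffusion and moment bounds for its Euler scheme, even when $\nabla U$ grows superlinearly. They do not bound the number of gradient queries needed to produce a sample.

Taming and preconditioning share one aim: the cost of sampling should not depend on how steep $U$ is. The known bounds for tamed schemes do not achieve this. They depend polynomially on the growth constants, and their dimension exponent increases with the degree of growth. In convex optimisation, cutting-plane methods make all such dependence logarithmic. In sampling, the established way to do so is to estimate the covariance of $\pi$. This takes at least $d$ samples and dominates the total cost. We are led to the following question.

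\begin{quote}
\textit{(Q) Can a momentum preconditioner remove the conditioning and the growth of the potential from the cost of sampling, for less than the price of estimating a covariance matrix?}
\end{quote}

We answer it affirmatively. For a positive definite mass matrix $A$, define the symmetrised envelope
\begin{equation}\label{eq:Phi}
\Phi_A(y)=\min_{x,x'\in\R^d}\Big\{U(x)+U(x')+\tfrac12|y-x+x'|_A^2\Big\}.
\end{equation}
Its Hessian is determined by two Hessians of $U$, taken at the minimising pair:
\begin{equation}\label{eq:Hess}
\nabla^2\Phi_A(y)=\big(A^{-1}+\nabla^2U(x)^{-1}+\nabla^2U(x')^{-1}\big)^{-1}.
\end{equation}
We start from a tiny $A$ and repeat, logarithmically many times, a Monte Carlo version of
\begin{equation}\label{eq:update}
A\leftarrow A+\E\,\nabla^2\Phi_A(Y+G),\qquad G\sim N(0,A^{-1}),
\end{equation}
where $Y$ is a random combination of a few samples. The noise $G$ makes the update detect every direction in which $U$ is steep. The noise $Y$ stops it from adding too much mass in directions where the samples are spread out. In the resulting geometry, a kinetic process needs $\tO(d)$ queries per unit of time and mixes in time $\tO(\sqrt d)$.

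\subsection{Contributions}

\begin{itemize}
\item We show that \eqref{eq:update} produces a preconditioner from polylogarithmically many samples and $\tO(d)$ further gradient queries.
\item We prove a geometric drift inequality for the quality of the preconditioner. Alternating sampling and preconditioning therefore succeeds in polylogarithmically many stages, with no annealing schedule.
\item We analyse a kinetic process on the epigraph of the potential from a cold start. Its cost is governed by a ball inscribed in a sublevel set.
\end{itemize}
Informally, the main results are as follows.

\begin{theorem}[Convex potentials, informal]
If $U$ is convex and $C^3$, one can sample from $\pi$ with $\tO(d^{3/2})$ gradient queries, or with $\tO(d^{5/2})$ values of $U$. The dependence on the accuracy, the scale of $\pi$ and the size of the derivatives of $U$ is polylogarithmic.
\end{theorem}

\begin{theorem}[Nonconvex potentials, informal]
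If $\nabla^2U\succeq-\varrho I$, the first three derivatives of $U$ grow polynomially, and $\pi$ has log-Sobolev constant $C_{\rm LS}$, then $\tO((1+\varrho C_{\rm LS})d^{3/2})$ gradient queries suffice.
\end{theorem}

We do not show that the exponent $3/2$ is optimal. The known lower bound is $\Omega(d)$, and it holds for Gaussian targets \citep{CdLLN}. The bound on the third derivative enters only logarithmically, but we need it to compute \eqref{eq:Hess}, so nonsmooth oracles are not covered. The logarithmic factors are large. Finally, our kinetic energy is quadratic with a learned mass matrix, so the results do not concern the particular scheme of \citet{MS}.

\subsection{Related literature}

The closest results concern rounding. \citet{JLLV} bring a convex body into isotropic position with $\tO(d^{3.5})$ membership queries by alternating sampling and rescaling. \citet{LPST} improve this to $\tO(d^3)$, also for log-concave densities, and show that this is optimal for isotropic rounding of convex bodies. Building on work of Eberle and L\"orler, they use reflected kinetic dynamics from a warm start. For targets that are already nearly isotropic, \citet{KV26} sample from a cold start with about $d^{5/2}$ function values. For smooth potentials we reach that exponent in arbitrary position. If one gradient is counted as $d$ values, rounding costs $d^2$ gradients. We know of no published bound below $d^2$ with logarithmic dependence on the conditioning.

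For well-conditioned targets, much smaller powers of $d$ are available \citep{CCLZ,YGC,OpenAI,Guo}, but those bounds require a bounded condition number or grow polynomially with it. \citet{HMN} analyse the cost of learning a preconditioner within MCMC. For tamed schemes, see \citet{BDMS}, \citet{LSZ} and \citet{LMS}.

Several of our ingredients are known. Lifting to the epigraph is used by \citet{KV25}. Our bounces are those of the bouncy particle sampler \citep{BVD}, with the normal velocity resampled as in \citet{MDS} and \citet{YGC}. Lemma~\ref{lem:virial} adapts to jump processes the second-order Wasserstein inequality of \citet{Lu}, \citet{LL}, and Mitra, Srinivasan, Wang and Wibisono (see the discussion in \citealp{LL}). The Stein kernel in Lemma~\ref{lem:fisher} is that of \citet{CFP}. The main new elements are the update \eqref{eq:update} and its drift inequality.

\section*{Notation}

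A matrix variable in $\R^{n\times m}$ is treated as a vector in dimension $d=nm$. We write $|x|_A^2=\langle x,Ax\rangle$, $B(x,r)$ for a Euclidean ball, and $\|\cdot\|$ for operator norms. The standard Gaussian law is $\gamma$, relative entropy is $\KL$, differential entropy is $\mathfrak h$, and $W_2$ is the quadratic Wasserstein distance. Total variation is the supremum over events. The letter $C$ denotes absolute constants that may change between occurrences. A gradient query returns $(U(x),\nabla U(x))$. Algorithms use exact real arithmetic.

\section{Kinetic energy and construction of the sampler}\label{sec:alg}

Let $L$ be the large logarithmic parameter fixed in \eqref{eq:L} below. The algorithm uses only differences of values of $U$, so we normalise $\min U=0$. Set
\[
\En=dL^2,\qquad \rho^2=\En L^{16},\qquad K=\{U\le\En\},\qquad Q=K-K .
\]
Let $\pi_K$ be $\pi$ conditioned on $K$, and let $x_*$ be a point with $U(x_*)\le1$ (Remark~\ref{rem:oracle}). For $A\succ0$ and $c\in K$, define
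\[
h(x)=\frac{|x-c|_A^2}{2\rho^2},\qquad V=U+h,\qquad \mu_{A,c}(dx)\propto e^{-V(x)}\mathbb I_K(x)\,dx .
\]

\paragraph{The kinetic process.}
We use the kinetic energy $\frac12\langle p,A^{-1}p\rangle$, and describe the process in coordinates where $A=I$. Add one coordinate and write $z=(x,s)\in\R^{d+1}$. Put
\[
u(z)=V(x)-\En s,\qquad n(z)=\frac{\nabla u(z)}{|\nabla u(z)|},\qquad \varphi(u)=e^{100L}u_+^2,\qquad \vartheta=e^{-L^2}.
\]
Between bounces the particle falls freely: $\dot z=p$ and $\dot p=-\En e_{d+1}$. Bounces occur at rate
\[
\lambda(z,p)=\varphi'(u(z))\,\langle\nabla u(z),p\rangle_+ .
\]
At a bounce,
\begin{equation}\label{eq:bounce}
p\leftarrow\sqrt{1-\vartheta^2}\,p_\perp+\vartheta\xi_\perp-R\,n .
\end{equation}
Here $\perp$ denotes the component orthogonal to $n$, $\xi\sim\gamma$, and $R$ has density $re^{-r^2/2}$ on $(0,\infty)$.

Let $T=L\rho$. An \emph{epoch} started at $x$ draws $u$ with density proportional to $e^{u-\varphi(u)}$, sets $s=(V(x)-u)/\En$ and draws $p\sim\gamma$. It runs the process for an independent time with density $2(T-t)/T^2$ on $[0,T]$ and returns the $x$-component. The routine $\textsc{Sample}(A,c)$ performs $L^2$ epochs. It starts from the uniform law on the ball $B(x_*,e^{-L})$ of the original coordinates.

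\paragraph{The preconditioner.}
Let $\mu$ be a law on $K$. Let $B_1,\dots,B_{2L^2}$ be independent, each a sum of $L^3$ independent copies of $X-X'$, where $X,X'\sim\mu$ are independent. With independent weights $g_l$, uniform on $[1,2]$, set
\begin{equation}\label{eq:Y}
Y=\frac1{8L^5}\sum_{l=1}^{2L^2}g_lB_l\ \in\ \tfrac12Q .
\end{equation}
The routine $\textsc{Precondition}(\mu)$ starts from $A_0=e^{-2L}I$ and performs $k_0=30L$ rounds. In round $k$ it draws $L^4$ fresh independent pairs $(Y,G)$ with $G\sim N(0,A_k^{-1})$. It obtains $A_{k+1}$ by adding to $A_k$ the average of the matrices $\nabla^2\Phi_{A_k}(Y+G)$. These are computed as in Lemma~\ref{lem:compute}, and a draw with $|G|_{A_k}^2>2\En$ contributes zero. The output is $A_{k_0}$.

\paragraph{The algorithm.}
\begin{enumerate}
\item Set $c=x_*$ and $A=\textsc{Precondition}(\delta_{x_*})$.
\item Repeat the following stage at most $L^2$ times. Draw $L^2$ points from $\mu=\mu_{A,c}$. If at least $7/8$ of them satisfy $|x-c|_A\le\rho/L^2$, go to step 3. Otherwise replace $A$ by $\textsc{Precondition}(\mu)$ and $c$ by a fresh draw from $\mu$.
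\item At most $L^2$ times, draw $X$ from $\mu_{A,c}$ and output it with probability $e^{h(X)-1/2}\,\mathbb I\{|X-c|_A\le\rho\}$.
\end{enumerate}
All draws from $\mu_{A,c}$ are made by \textsc{Sample}. If a loop is exhausted, or $e^{2L}$ queries have been made, the algorithm outputs $x_*$.

\section{Assumptions \& associated remarks}

\begin{assumption}\label{ass:convex}
The potential $U\in C^3(\R^d)$ is convex and attains its minimum.
\end{assumption}

\begin{assumption}\label{ass:growth}
There are known $\kappa\ge2$ and $\ell\ge1$ such that $U(0)-\min U\le\kappa$ and
\[
|x|+\sum_{j=1}^3\|\nabla^jU(x)\|\le\kappa\,(1+U(x)-\min U)^{\ell}\qquad\text{for all }x\in\R^d .
\]
\end{assumption}

For $\varepsilon\in(0,1/2]$ we fix
\begin{equation}\label{eq:L}
L=\lceil C_0\,\ell\log(\kappa d\ell/\varepsilon)\rceil .
\end{equation}
The absolute constant $C_0$ is chosen last, so $L$ exceeds any absolute constant that we need.

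\begin{remark}
Assumption~\ref{ass:growth} allows polynomial and exponential growth. It covers smooth strongly convex potentials with Lipschitz Hessian, and replacing $U$ by $\beta U$ with $\beta\ge1$ only multiplies $\kappa$ by $\beta$. It does not restrict the shape of the target: every log-concave law on $B(0,r)$, convolved with $N(0,\sigma^2I)$, satisfies it with $\ell=1$ and $\kappa$ polynomial in $r$, $\sigma$ and $1/\sigma$.
\end{remark}

\begin{remark}\label{rem:reduce}
If $V$ is convex and $X$ has density proportional to $e^{-V}$, contracting by $1/2$ towards a minimiser gives
\begin{equation}\label{eq:tail}
\E\,e^{(V(X)-\min V)/2}\le2^d .
\end{equation}
Hence $\pi(K^c)\le e^{-\En/3}$. Since $K\subset B(0,e^L)$, adding $e^{-3L}|x|^2/2$ to $U$ changes $\pi$ by at most $2e^{-L}$ in total variation. It preserves Assumption~\ref{ass:growth} with $2^{\ell+2}\kappa$ in place of $\kappa$. We make this change once and for all. Then
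\begin{equation}\label{eq:local}
\nabla^2U\succeq e^{-3L}I,\qquad |x|+\sum_{j=1}^3\|\nabla^jU(x)\|\le e^L\ \text{ on }\{U\le4\En\}.
\end{equation}
In particular, $B(x_*,e^{-L})\subset\{U\le2\}\subset K\subset B(0,e^L)$.
\end{remark}

\begin{remark}\label{rem:oracle}
We use the cutting-plane method of \citet{Vaidya}. For a convex $f$ on $\R^m$, it makes $O(m\log(mr_1/r))$ gradient queries. It finds a point whose value is at most the maximum of $f$ over any ball of radius $r$ inside $B(0,r_1)$. Gradient errors of size $\zeta$ add $O(\zeta r_1\sqrt m)$ to this value. Thus $x_*$ costs $O(dL)$ queries.

By Assumption~\ref{ass:growth}, the number $U(x)-U(0)$ gives a bound on $\nabla^2U$ near $x$. So finite differences with $d+1$ values compute $\nabla U(x)$ to accuracy $e^{-L^3}$. We allow every gradient below to carry an error of this size.
\end{remark}

\section{Main results}

\begin{definition}
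A matrix $A\succeq A_0$ is \emph{admissible} if $|z|_A\le\En L^2$ for all $z\in Q$, and $K\supset\{x:|x-x_0|_A\le L^{-2}\}$ for some $x_0$.
\end{definition}

The algorithm does not need to know $x_0$. We measure the quality of a pair $(A,c)$ by
\[
\Delta(A,c)=\frac1{2\rho^2}\int|x-c|_A^2\,\pi_K(dx).
\]
The next three propositions hold under Assumptions~\ref{ass:convex} and~\ref{ass:growth}. They are proved in Sections~\ref{sec:prec}, \ref{sec:drift} and~\ref{sec:kin}, respectively.

\begin{proposition}[Admissibility]\label{prop:adm}
For every law $\mu$ on $K$, $\textsc{Precondition}(\mu)$ uses $L^C$ samples and $dL^C$ gradient queries. Its iterates satisfy $|z|_{A_k}^2\le e^{22L}$ on $Q$. Its output is admissible with probability at least $1-e^{-20L}$.
\end{proposition}

\begin{proposition}[Geometric drift]\label{prop:drift}
Let $A'=\textsc{Precondition}(\mu_{A,c})$, run with exact samples, and let $c'\sim\mu_{A,c}$ be independent of $A'$. Then
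\[
\E\,\Delta(A',c')\le CL^{-5}\big(1+\Delta(A,c)\big).
\]
\end{proposition}

\begin{proposition}[Kinetic sampling]\label{prop:kin}
Let $A$ be admissible and $c\in K$. Then $\textsc{Sample}(A,c)$ can be implemented so that its output is within $e^{-20L}$ of $\mu_{A,c}$ in total variation. Outside an event of probability $e^{-20L}$, its expected number of gradient queries is at most $d^{3/2}L^C$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:growth}, the output of the algorithm of Section~\ref{sec:alg} is within $\varepsilon$ of $\pi$ in total variation. The expected number of gradient queries is at most
\[
C\,d^{3/2}\big(\ell\log(\kappa d\ell/\varepsilon)\big)^{C}.
\]
If only values of $U$ are available, the same holds with $d^{5/2}$ in place of $d^{3/2}$.
\end{theorem}

\begin{proof}
First consider the ideal algorithm, which uses exact draws from $\mu_{A,c}$ and has no cap on queries.

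\emph{Termination.} We always have $\Delta\le e^{22L}$. By Proposition~\ref{prop:drift}, after $L-1$ updates from any state the expectation of $\Delta$ is at most $CL^{-5}$. Reweighting $\pi_K$ by $e^{-h}$ lowers the mean of $h$, so
\[
\mu_{A,c}\big(|x-c|_A>\rho/L^2\big)\le2L^4\Delta(A,c).
\]
The right side is at most $1/16$ with probability $1-C/L$. In that case the test succeeds with probability at least $1-e^{-L^2/128}$, by Hoeffding's inequality. There are $L$ blocks of $L$ stages, so step 2 is exhausted with probability at most $e^{-L}$.

\emph{Correctness.} Except with probability $L^2e^{-L^2/32}$, the test succeeds only when $\mu_{A,c}(|x-c|_A\le\rho/L^2)\ge3/4$. Borell's lemma \citep{Borell} states that a log-concave law giving mass at least $3/4$ to a symmetric convex set gives mass at most $3^{-t/2}$ to the complement of its $t$-fold dilate, $t\geq 1$. Hence
\[
\mu_{A,c}(|x-c|_A>\rho/2)\le e^{-L^2/4}.
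\]
Put $f(r)=\pi_K(|x-c|_A\le r)$. Since $0\le h\le1/2$ when $|x-c|_A\le\rho$, we get $f(\rho)\le(1+3e^{-L^2/4})f(\rho/2)$. The function $\log f$ is concave and $f(e^{11L})=1$. Therefore
\[
-\log f(\rho)\le6e^{11L}e^{-L^2/4}\le e^{-L}.
\]
Step 3 accepts with probability at least $\frac34e^{-1/2}$ per trial. An accepted point has law $\pi_K$ conditioned on $\{|x-c|_A\le\rho\}$. With Remark~\ref{rem:reduce}, the ideal algorithm has error at most $Ce^{-L}$.

\emph{Implementation.} There are at most $L^C$ calls to the two routines. By Propositions~\ref{prop:adm} and~\ref{prop:kin}, we can couple the actual and ideal algorithms so that, outside an event of probability $e^{-10L}$, all outputs of \textsc{Precondition} are admissible, all draws agree, and no exceptional event of Proposition~\ref{prop:kin} occurs. The expected cost is then at most $d^{3/2}L^C+e^{-10L}e^{2L}$. By Markov's inequality, the cap is reached with probability at most $e^{-L}$. The total error is at most $Ce^{-L}\le\varepsilon$. The last assertion follows from Remark~\ref{rem:oracle}.
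\end{proof}

\begin{corollary}\label{cor:nonconvex}
Let $U\in C^3(\R^d)$ satisfy $\nabla^2U\succeq-\varrho I$ and $\sum_{j=1}^3\|\nabla^jU(x)\|\le\kappa(1+|x|)^\ell$. Suppose that $\operatorname{Ent}_\pi(f^2)\le2C_{\rm LS}\,\pi(|\nabla f|^2)$ for all smooth $f$. Enlarge $\kappa$ so that it also bounds $\varrho$, $1/\varrho$, $C_{\rm LS}$ and $\pi(|x|^2)$. Then $\pi$ can be sampled to total variation error $\varepsilon$ with an expected number of gradient queries at most
\[
C\,(1+\varrho C_{\rm LS})\,d^{3/2}\big(\ell\log(\kappa d\ell/\varepsilon)\big)^{C}.
\]
\end{corollary}

\begin{proof}
We use the proximal sampler of \citet{LST}. From $x$, it draws $y\sim N(x,I/(2\varrho))$ and then a point with potential $U_y=U+\varrho|\cdot-y|^2$. Each such step divides the relative entropy to $\pi$ by at least $(1+1/(2\varrho C_{\rm LS}))^2$ \citep{CCSW}.

Start from the uniform law on $B(0,1)$. The ball $B(0,\sqrt{2\kappa})$ has $\pi$-mass at least $1/2$, and $U$ oscillates on it by at most $e^{L/2}$. So the initial relative entropy is at most $e^L$, and $k=\lceil C(1+\varrho C_{\rm LS})L\rceil$ steps give error $\varepsilon/4$. Talagrand's inequality bounds the second moments along the chain by $e^{2L}$. Thus all $k$ points $y$ satisfy $|y|\le e^{3L}$, except with probability $\varepsilon/4$. We stop if one does not.

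For such $y$, the potential $U_y$ is $\varrho$-strongly convex and has a minimiser $x_y$ with $|x_y|\le|\nabla U_y(0)|/\varrho\le e^{CL}$. Moreover $|x|\le|x_y|+(2(U_y(x)-\min U_y)/\varrho)^{1/2}$. So $U_y$ satisfies Assumption~\ref{ass:growth} with parameters $(e^{C\ell L},\ell)$. Apply Theorem~\ref{thm:main} at each step with accuracy $\varepsilon/(2k)$.
\end{proof}

A semiconvex potential satisfying the dissipativity condition of \citet{MS} has a finite log-Sobolev constant \citep{CGW}. The corollary applies to it whenever its first three derivatives grow polynomially.

\section{Preconditioner properties}\label{sec:prec}

\begin{lemma}\label{lem:envelope}
The function $\Phi_A$ is even, convex and $C^2$. It satisfies \eqref{eq:Hess}, so $0\preceq\nabla^2\Phi_A\preceq A$. The minimising pair satisfies $x-x'=y-A^{-1}\nabla\Phi_A(y)$ and $|x-x'|_A\le|y|_A$. If $y=Y+G$ with $Y\in\frac12Q$, then
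\begin{equation}\label{eq:grad}
U(x)+U(x')\le2\En+\tfrac12|G|_A^2,\qquad |\langle\nabla\Phi_A(y),z\rangle|\le4\En+|G|_A^2\quad(z\in Q).
\end{equation}
\end{lemma}

\begin{proof}
Put $g=A(y-x+x')$. Optimality gives $g=\nabla U(x)=-\nabla U(x')=\nabla\Phi_A(y)$. Hence
\[
y=A^{-1}g+(\nabla U)^{-1}(g)-(\nabla U)^{-1}(-g),
\]
and differentiating gives \eqref{eq:Hess}. Exchanging $x$ and $x'$ shows that $\Phi_A$ is even. So $y\mapsto x-x'$ vanishes at $0$, and it is $1$-Lipschitz for $|\cdot|_A$. Every $w\in Q$ is a difference of two points of $K$, so $0\le\Phi_A(w+G)\le2\En+\frac12|G|_A^2$. Taking $w=Y$ gives the first bound in \eqref{eq:grad}. Taking $w=Y\pm z/2$ and using convexity gives the second.
\end{proof}

For $G\sim N(0,A^{-1})$, the variable $4\En+|G|_A^2$ has $L^2$ norm at most $5\En$.

\begin{lemma}\label{lem:compute}
Let $A_0\preceq A\preceq2^{k_0}A_0$, $Y\in\frac12Q$ and $|G|_A^2\le2\En$. With $O(dL)$ gradient queries one can compute $\widehat H$ such that
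\[
0\preceq\widehat H\preceq A,\qquad \pm\big(\widehat H-\nabla^2\Phi_A(Y+G)\big)\preceq A/k_0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, both minimising points lie in $\{U\le3\En\}$. By \eqref{eq:local}, the objective in \eqref{eq:Phi} is $e^{-3L}$-strongly convex, and its Hessian is at most $e^{CL}$ within distance $e^{-L}$ of the minimiser. The cutting-plane method with $r=e^{-C'L}$ therefore locates the minimiser to within $e^{CL}r$.

Symmetrised differences of gradients with step $r$ give both Hessians of $U$ to within $e^{CL}r$, at a cost of $2d+2$ queries. This is where the third derivative is used. Substitute these matrices in \eqref{eq:Hess}. All matrices involved have spectrum in $[e^{-CL},e^{CL}]$, so a large absolute constant $C'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Lemma~\ref{lem:compute} gives the cost and $A_k\preceq A_{k+1}\preceq2A_k$. Since $|z|_{A_0}\le2$ on $Q$, we have $|z|^2_{A_k}\le4\cdot2^{k_0}\le e^{22L}$.

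Let $H_k$ be the expectation of $\nabla^2\Phi_{A_k}(Y+G)$ given the earlier rounds. By the matrix Hoeffding inequality \citep{Tropp}, an average of $m$ i.i.d.\ matrices between $0$ and $I$ is within $t$ of its mean, except with probability $2de^{-mt^2/8}$. Also $\mathbb P(|G|_{A_k}^2>2\En)\le e^{-\En/4}$. So with probability $1-e^{-20L}$,
\begin{equation}\label{eq:conc}
\pm(A_{k+1}-A_k-H_k)\preceq2A_k/k_0\qquad\text{for all }k .
\end{equation}
We show that \eqref{eq:conc} implies admissibility. In round $k$ we use coordinates where $A_k=I$.

\emph{Diameter.} For $z\in Q$, Gaussian integration by parts and \eqref{eq:grad} give
\[
\langle z,H_kz\rangle=\E\,\langle\nabla\Phi_{A_k}(Y+G),z\rangle\langle G,z\rangle\le5\En|z| .
\]
Hence $|z|_{A_{k+1}}\le(1+1/k_0)|z|_{A_k}+3\En$, and $|z|_{A_{k_0}}\le e(2+3\En k_0)\le\En L^2$.

\emph{Inscribed ball.} For $a\ne0$, define the slack $\sigma_a(x)=\max_{w\in K}\langle a,w-x\rangle$. It is affine in $x$ and nonnegative on $K$. Let $(x,x')$ be the minimising pair for a draw of round $k$, and let $x_{\min}$ minimise $U$. If $|G|^2\le2\En$, let $\hat x,\hat x'$ be the images of $x,x'$ under contraction by $1/3$ towards $x_{\min}$. Otherwise let both equal $x_{\min}$. Then $\hat x,\hat x'\in K$ by \eqref{eq:grad}. Put $\bar x_k=\frac12\E(\hat x+\hat x')\in K$. This point does not depend on $a$.

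Fix $a$ and scale it so that $|a|_{A_k^{-1}}=1$. There are two cases.

If $\langle a,H_ka\rangle\ge1/2$, then $D=A_{k+1}-I$ satisfies $\langle a,Da\rangle\ge1/4$. Since $(I+D)^{-1}\preceq I-D/2$, we get $|a|^2_{A_{k+1}^{-1}}\le7/8$.

If $\langle a,H_ka\rangle<1/2$, integration by parts gives $\E\langle a,x-x'\rangle\langle a,G\rangle>1/2$. Since $|x-x'|\le e^{11L}+|G|$, the event $\{|G|^2>2\En\}\cup\{|\langle a,G\rangle|>20\sqrt L\}$ contributes less than $1/4$. Therefore
\[
\tfrac14\le60\sqrt L\;\E|\langle a,\hat x-\hat x'\rangle|\le60\sqrt L\;\E[\sigma_a(\hat x)+\sigma_a(\hat x')]=120\sqrt L\,\sigma_a(\bar x_k).
\]

Write $A=A_{k_0}$. If the second case occurs in some round $k$, then $\sigma_a(\bar x_k)\ge|a|_{A^{-1}}/(480\sqrt L)$. Otherwise, in the original coordinates,
\[
|a|_{A^{-1}}\le(7/8)^{k_0/2}e^L|a|\le e^{-L}|a|\le\sigma_a(x_*).
\]
Let $x_0$ be the average of $x_*$ and the $k_0$ points $\bar x_k$. Then $\sigma_a(x_0)\ge L^{-2}|a|_{A^{-1}}$ for every $a$, which is the required inclusion.
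\end{proof}

\section{Geometric drift condition}\label{sec:drift}

Fix $\mu=\mu_{A,c}$, and let $\Sigma$ be the covariance of $Z=X-X'$. The vector $Z$ is log-concave, centred and supported in $Q$. Throughout this section we use coordinates where $\Sigma=I$. Set $\eta=e^{-20L}$.

\subsection{Supporting lemmas}

The law of $Z$ may have very large Fisher information. The first lemma shows that a short sum, perturbed by negligible noise, does not.

\begin{lemma}\label{lem:fisher}
Let $\widetilde B=Z_1+\dots+Z_m+\eta\xi$, where $m=L^3$, the $Z_i$ are copies of $Z$, $\xi\sim\gamma$, and all are independent. For every $w\in\R^d$ there is a random variable $\zeta_w$ with $\E\zeta_w^2\le2|w|^2$ such that
\[
\E\langle\nabla f(\widetilde B),w\rangle=\E[f(\widetilde B)\zeta_w]
\]
for every $C^1$ function $f$ whose gradient has polynomial growth.
\end{lemma}

\begin{proof}
An isotropic log-concave law has Poincar\'e constant at most $C\log(2d)\le L$ \citep{Klartag}. By the Riesz representation theorem there is a matrix field $\tau$ such that
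\[
\E\langle\nabla f(Z),\tau(Z)w\rangle=\E[f(Z)\langle Z,w\rangle],\qquad\E|\tau(Z)w|^2\le L|w|^2 .
\]
Linear functions $f$ give $\E\tau(Z)=I$. Consequently
\[
\E|w-\tau(Z)w/L|^2\le(1-1/L)|w|^2 .
\]
Set $w_0=w$ and $w_i=w_{i-1}-\tau(Z_i)w_{i-1}/L$. Then
\[
w=w_m+\frac1L\sum_{i=1}^m\tau(Z_i)w_{i-1}.
\]
The vector $w_{i-1}$ does not depend on $Z_i$, and $w_m$ does not depend on $\xi$. Integrate the $i$th term of the sum by parts in $Z_i$, and the term $w_m$ by parts in $\xi$. This gives the identity with
\[
\zeta_w=\frac1L\sum_{i=1}^m\langle Z_i,w_{i-1}\rangle+\frac{\langle\xi,w_m\rangle}{\eta}.
\]
The summands are orthogonal, so $\E\zeta_w^2\le(L^{-1}+\eta^{-2}e^{-L^2})|w|^2\le2|w|^2$.
\end{proof}

\begin{lemma}\label{lem:safe}
Let $A_k$ be fixed with $|z|_{A_k}^2\le e^{22L}$ on $Q$. Let $H=\nabla^2\Phi_{A_k}(Y+G)$, with $Y$ as in \eqref{eq:Y} and an independent $G\sim N(0,A_k^{-1})$. Then
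\begin{equation}\label{eq:safe}
\E\langle z,Hz\rangle\le CL^5\En\,|z|\quad(z\in Q),\qquad \E\Tr H\le CL^{10}\En .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Tr A_k=\E|Z|_{A_k}^2\le e^{22L}$, so $A_k^{-1}\succeq\eta^2I$. Conditionally on the weights $g=(g_l)$, we may therefore split off part of $G$ and write
\[
Y+G=\frac1{8L^5}\sum_lg_l\widetilde B_l+G',\qquad\widetilde B_l=B_l+\eta\xi_l,
\]
with independent Gaussians $\xi_l\sim\gamma$ and $G'$.

Apply Lemma~\ref{lem:fisher} in the variable $\widetilde B_1$ to $f=\langle\nabla\Phi_{A_k}(Y+G),z\rangle$, with $w=z$. Its gradient is $g_1Hz/(8L^5)$, and $\|f\|_{L^2}\le5\En$ by \eqref{eq:grad}. This proves the first bound.

For the second bound we first control $H$ along the blocks. The variables $g$, $(B_l)$ and $G$ are independent, and
\[
\partial_{g_l}\langle\nabla\Phi_{A_k}(Y+G),B_l\rangle=\frac{\langle B_l,HB_l\rangle}{8L^5}.
\]
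Integrate over $g_l\in[1,2]$ and use \eqref{eq:grad} with $B_l\in L^3Q$. This gives $\E\langle B_l,HB_l\rangle\le80L^8\En$. Since $H\preceq A_k$ and $\eta^2\Tr A_k\le1$,
\begin{equation}\label{eq:block}
\E\langle\widetilde B_l,H\widetilde B_l\rangle\le CL^8\En .
\end{equation}

Next we show that the blocks remain spread out given the variables on which $H$ depends. Condition on $g$. For $j\le L^2$, put
\[
S_j=g_{2j-1}\widetilde B_{2j-1}+g_{2j}\widetilde B_{2j},\qquad \Gamma_j=\E\big[\widetilde B_{2j-1}\widetilde B_{2j-1}^\top\,\big|\,S_j\big].
\]
Let $a$ be a smooth compactly supported vector field. The derivative of $\langle\widetilde B_1,a(S_1)\rangle$ with respect to $(\widetilde B_1,\widetilde B_2)$ in the direction $(w,-g_1w/g_2)$ is $\langle w,a(S_1)\rangle$. By Lemma~\ref{lem:fisher} and Cauchy--Schwarz,
\[
\big(\E\langle w,a(S_1)\rangle\big)^2\le18|w|^2\,\E\langle a(S_1),\Gamma_1a(S_1)\rangle .
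\]
This extends to bounded measurable $a$ by approximation. Take $a=(\Gamma_1+tI)^{-1}w$ and let $t\downarrow0$. We obtain $\E\Gamma_1^{-1}\preceq18I$, and likewise for each $j$.

The matrices $(I+\Gamma_j^{-1})^{-1}$ are independent and bounded by both $I$ and $\Gamma_j$. By operator convexity of the inverse, each has mean at least $I/19$. The matrix Chernoff inequality \citep{Tropp} gives $\sum_j\Gamma_j\succeq(L^2/38)I\succeq I$, except with probability $de^{-L^2/152}$.

Finally, $H$ is a function of $(S_j)$ and $G'$. Hence $\E\Tr(H\Gamma_j)=\E\langle\widetilde B_{2j-1},H\widetilde B_{2j-1}\rangle$. Averaging over $g$ and using \eqref{eq:block},
\[
\E\Tr H\le\sum_j\E\Tr(H\Gamma_j)+de^{-L^2/152}\Tr A_k\le CL^{10}\En .\qedhere
\]
\end{proof}

\subsection{The drift bound}

The first bound in \eqref{eq:safe} is linear in $|z|$. This converts the exponential tails of $\mu$ into Gaussian tails for the new norm.

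\begin{proof}[Proof of Proposition~\ref{prop:drift}]
By Lemma~\ref{lem:compute}, the conditional expectation of $A_{k+1}$ is at most $(1+1/k_0)A_k+H_k$. Each round uses fresh samples, so Lemma~\ref{lem:safe} applies to it. Summing over the rounds, $\bar A=\E A'$ satisfies
\begin{equation}\label{eq:Abar}
\Tr\bar A\le CL^{11}\En,\qquad |z|_{\bar A}^2\le CL^6\En\,(1+|z|)\quad(z\in Q).
\end{equation}
Let $X\sim\mu$ have mean $m$. Paouris' inequality, in the form proved by \citet{Paouris}, states that for $q\ge2$,
\[
\big(\E|X-m|_{\bar A}^q\big)^{1/q}\le C\Big(\E|X-m|_{\bar A}+\sup_{|a|=1}\big\|\langle a,\bar A^{1/2}(X-m)\rangle\big\|_{L^q}\Big).
\]
By duality, the supremum equals the largest value of $|z|_{\bar A}$ over vectors $z=\E[(X-m)f(X)]$ with $\|f\|_{L^{q/(q-1)}}\le1$. Such a vector lies in $Q$, because $X-m\in Q$ and $\|f\|_{L^1}\le1$. It also satisfies $|z|\le Cq$, because the $L^q$ norm of a log-concave real variable is at most $Cq$ times its $L^2$ norm. So \eqref{eq:Abar} gives
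\[
\big(\E|X-m|_{\bar A}^q\big)^{2/q}\le CL^{11}\En\,q\qquad(q\ge2).
\]
It follows that $\E\exp(|X-m|_{\bar A}^2/(CL^{11}\En))\le2$.

Now $\KL(\pi_K|\mu)=\pi_K(h)+\log\pi_K(e^{-h})\le\Delta(A,c)$. The variational formula for relative entropy yields
\[
\int|x-m|_{\bar A}^2\,\pi_K(dx)\le CL^{11}\En\,\big(1+\Delta(A,c)\big).
\]
Also $\E|c'-m|_{\bar A}^2\le\Tr\bar A$. Combine the two bounds and divide by $2\rho^2=2\En L^{16}$.
\end{proof}

\section{Convergence \& cost of the kinetic process}\label{sec:kin}

Let $A$ be admissible and $c\in K$, and use coordinates where $A=I$. On $K$ we have $h\le\En/L$ and $|\nabla h|\le\En$. Write $\nu\propto e^{-V}$ on $\R^d$, and put $\delta=e^{-50L}$.

\subsection{Invariant measure identification}

Let $\Pi(dz)\propto e^{-\En s-\varphi(u(z))}dz$. Since $-\En s=u-V$, the variables $x$ and $u$ are independent under $\Pi$. The first has law $\nu$, and the second has density proportional to $e^{u-\varphi(u)}$. Let $\Pi_0$ be $\Pi$ conditioned on the convex set $\{u\le0\}$. One-dimensional integration in $u$ gives
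\begin{equation}\label{eq:wall}
-\log\Pi(u\le0)\le\delta,\qquad\log\Pi(e^{\varphi(u)/2})\le2\delta,\qquad W_2^2(\Pi,\Pi_0)\le C\delta .
\end{equation}

\begin{lemma}
The process started from $\Pi\otimes\gamma$ is nonexplosive and stationary.
\end{lemma}

\begin{proof}
The free flow preserves Lebesgue measure and $\En s+|p|^2/2$. Let $\lambda_-=\varphi'(u)\langle\nabla u,p\rangle_-$, and let $J$ be the action of the bounce kernel on densities. The density $f_*$ of $\Pi\otimes\gamma$ has derivative $(\lambda_--\lambda)f_*$ along the flow, and \eqref{eq:bounce} gives $J(\lambda f_*)=\lambda_-f_*$. So $f_*$ solves the forward equation $\dot f=-\lambda f+J(\lambda f)$ along the flow.

The law of the process killed at explosion is the minimal nonnegative solution of the integrated form of this equation. It is therefore at most $f_*$. The expected number of bounces up to time $t$ is then at most $t\int\lambda f_*<\infty$. Hence there is no explosion, and the law equals $f_*$.
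\end{proof}

We have $\int e^{-V}\le2\operatorname{vol}(K)$, and $V\le2+\En/L$ on $B(x_*,e^{-L})$. By Remark~\ref{rem:reduce}, the initial law of \textsc{Sample} is at most $M\nu$ with $M=e^{4\En/L}$. By invariance, the law of $(z,p)$ at any time of any epoch is at most $M\,\Pi\otimes\gamma$.

Let $\mathcal G=\{V\le\En,\ |u|\le\En,\ |p|^2\le\En\}$. By \eqref{eq:tail}, its complement has stationary probability at most $e^{-\En/5}$. Call $F\ge0$ \emph{moderate} if $F\le e^{CL}(1+V+|u|+|p|)^{C\ell}$. Examples are $\lambda$, $|p|$, $|x-c|$, $|s|$ and products of boundedly many of these. A moderate function has stationary second moment at most $e^{CL}$. By Cauchy--Schwarz, throughout the run,
\begin{equation}\label{eq:moderate}
\E[F\,\mathbb I_{\mathcal G^c}]\le e^{-\En/20}\le\delta,\qquad\E F\le e^{CL}.
\end{equation}

The process $p_t-\int_0^tb_r\,dr$ is a martingale, where
\begin{equation}\label{eq:b}
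b=-\En e_{d+1}-\lambda\big(\langle p,n\rangle+\sqrt{\pi/2}\big)\,n+b',\qquad|b'|\le\vartheta^2\lambda|p| .
\end{equation}

\subsection{Entropy decay}

\begin{lemma}\label{lem:T2}
If $\tilde\nu\le M\Pi$ is a probability law, then $W_2^2(\tilde\nu,\Pi_0)\le C\rho^2\KL(\tilde\nu|\Pi)+C\delta$.
\end{lemma}

\begin{proof}
Put $y=s-h(x)/\En$ and $\Omega=\{x\in K,\ |y|\le2\}$. In the coordinates $(x,y)$, the set $\Omega$ is convex and $\Pi$ has potential
\[
h(x)+\En y+\varphi(U(x)-\En y).
\]
Adding $y^2/(2\rho^2)$, which lies in $[0,1]$ on $\Omega$, makes this potential $\rho^{-2}$-strongly convex. By the Bakry--\'Emery criterion and Holley--Stroock perturbation, the conditioned law $\Pi_\Omega$ has log-Sobolev constant $C\rho^2$. By the Otto--Villani theorem it satisfies $W_2^2(\cdot,\Pi_\Omega)\le C\rho^2\KL(\cdot|\Pi_\Omega)$; see \citet{BGL} for all three results. The map $(x,y)\mapsto(x,s)$ is $2$-Lipschitz on $\Omega$, so the same inequality holds in the coordinates $(x,s)$.

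The set $\Omega$ contains every position occurring in $\mathcal G$. By the estimate \eqref{eq:moderate}, conditioning on $\Omega$ moves $\tilde\nu$ and $\Pi$ by at most $C\delta$ in $W_2^2$. The chain rule gives $\KL(\tilde\nu_\Omega|\Pi_\Omega)\le2\KL(\tilde\nu|\Pi)$. Conclude with \eqref{eq:wall}.
\end{proof}

Consider one epoch, run up to time $T$. Let $\mathcal D^p_t=\E\KL(\operatorname{Law}(p_t|z_t)\,|\,\gamma)$.

\begin{lemma}\label{lem:virial}
We have
\[
0\le\tfrac12W_2^2(\operatorname{Law}(z_0),\Pi_0)+\int_0^T(T-t)\Big[2\mathcal D^p_t+\mathfrak h(z_t)-\mathfrak h(\Pi_0)+\En\big(\Pi_0(s)-\E s_t\big)+\delta\Big]dt .
\]
\end{lemma}

\begin{proof}
Let $z_t^\sigma=z_t+\sigma\xi$, where $0<\sigma\le1$ and $\xi\sim\gamma$ is independent of the process and constant in time. Let $f_t>0$ be the density of $z_t^\sigma$. Let $v_t$ and $S_t$ be the conditional mean and covariance of $p_t$ given $z_t^\sigma$, and let $\bar b_t$ be the conditional mean of $b_t$. The functions $f$ and $v$ are locally Lipschitz in $(t,z)$ and smooth in $z$. They satisfy
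\[
\partial_tf+\dv(fv)=0,\qquad a:=\partial_tv+(\nabla v)v=\bar b-f^{-1}\dv(fS).
\]
Differentiating the Gaussian kernel gives
\[
f^{-1}\dv(fS)=-\sigma^{-1}\E\big[(p-v)\langle p-v,\xi\rangle\,\big|\,z^\sigma\big].
\]
Thus $v_t$ and $a_t$ are bounded in $L^2(f_t)$, uniformly in $t$. The flow $\chi_t$ of $v$, started from $f_0$, has law $f_t$ \citep[Proposition 8.1.8]{AGS}, and its acceleration is $a_t(\chi_t)$.

Let $F(t)=\frac12W_2^2(f_t,\Pi_0)$, and let $\nabla\psi_t$ be the Brenier map from $f_t$ to $\Pi_0$. Then
\[
F(t')\le\tfrac12\E|\chi_{t'}-\nabla\psi_t(\chi_t)|^2,
\]
with equality at $t'=t$. Taking second differences shows that $F$ is semiconcave and that, for almost every $t$,
\begin{equation}\label{eq:F2}
F''(t)\le\int\big(|v|^2+\langle z-\nabla\psi,a\rangle\big)f .
\end{equation}
The same comparison gives $F'(0+)\le0$, because $v_0=0$.

We integrate the term involving $S$ by parts, using a cutoff that tends to $1$. The distributional Hessian of $\psi$ dominates its absolutely continuous part $\nabla^2\psi$, and $S\succeq0$. Therefore
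\begin{align*}
-\int\langle z-\nabla\psi,\dv(fS)\rangle&\le\int\big(\Tr S-\Tr(S\nabla^2\psi)\big)f\\
&\le\int\big(\Tr S-(d+1)-\log\det S-\log\det\nabla^2\psi\big)f .
\end{align*}
The Monge--Amp\`ere equation \citep{McCann} gives $-\int f\log\det\nabla^2\psi=\mathfrak h(f_t)-\mathfrak h(\Pi_0)$. Gaussians maximise entropy for a given covariance, and relative entropy is convex. Hence
\[
\int\big(|v|^2+\Tr S-(d+1)-\log\det S\big)f\le2\mathcal D^p_t .
\]

It remains to bound the term involving $\bar b$. Put $w=\nabla\psi_t(z_t^\sigma)$, so that $u(w)\le0$. When $\lambda>0$ we have $u(z_t)>0$ and $\langle p_t,n\rangle>0$. Convexity of $u$ then gives $\langle n,z_t-w\rangle\ge0$. By \eqref{eq:b} and \eqref{eq:moderate},
\[
\E\langle z_t^\sigma-w,b_t\rangle=\E\langle z_t-w,b_t\rangle\le\En\big(\Pi_0(s)-\E s_t\big)+\delta .
\]
Insert these bounds in \eqref{eq:F2}, integrate twice and use $F(T)\ge0$. Finally let $\sigma\downarrow0$, so that $\mathfrak h(z_t^\sigma)\downarrow\mathfrak h(z_t)$.
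\end{proof}

Let $\mathcal K_t=\KL(\operatorname{Law}(x_t)|\nu)$. Let $\mathcal D^u_t$ be the mean relative entropy of $u_t$ given $x_t$, with respect to the stationary law of $u$. The chain rule and data processing give
\[
\mathcal K_t+\mathcal D^u_t+\mathcal D^p_t\le\mathcal K_0 .
\]
By \eqref{eq:wall} and the variational formula, $\E\varphi(u_t)\le2\mathcal D_t^u+4\delta$. Also
\[
\mathfrak h(z_t)-\mathfrak h(\Pi_0)+\En\big(\Pi_0(s)-\E s_t\big)=-\mathcal K_t-\mathcal D^u_t+\E\varphi(u_t)-\log\Pi(u\le0).
\]
So the bracket in Lemma~\ref{lem:virial} is at most $2\mathcal K_0-3\mathcal K_t+6\delta$. By convexity and Lemma~\ref{lem:T2}, the output of the epoch has relative entropy at most
\[
\frac2{T^2}\int_0^T(T-t)\mathcal K_t\,dt\le\Big(\frac23+\frac{C\rho^2}{T^2}\Big)\mathcal K_0+3\delta\le\frac34\mathcal K_0+3\delta .
\]
The initial relative entropy is at most $\log M$, so after $L^2$ epochs it is at most $13\delta$. Moreover $\nu(K^c)\le e^{-\En/3}$ by \eqref{eq:tail}. By Pinsker's inequality, the output of the exact process is within $e^{-24L}$ of $\mu_{A,c}$.

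\subsection{The number of bounces}

\begin{lemma}\label{lem:count}
The expected number of bounces in an epoch is at most $C\En TL^2\le d^{3/2}L^C$.
\end{lemma}

\begin{proof}
Let $x_0$ be the centre of the inscribed ball, and put $\bar z=(x_0,3)$. Since $V\le2\En$ on $K$, the ball $B(\bar z,L^{-2})$ lies in $\{u\le0\}$. By convexity, $\langle n,z-\bar z\rangle\ge L^{-2}$ whenever $u(z)>0$. So \eqref{eq:b} gives
\[
\frac d{dt}\,\E\langle z_t-\bar z,p_t\rangle\le\E|p_t|^2+\En\,\E(3-s_t)-L^{-2}\,\E\lambda(z_t,p_t)+\delta .
\]
On $\mathcal G$ we have $|p|^2\le\En$, $|s|\le2$ and $|z-\bar z|\le2\En L^2$. Integrating and using \eqref{eq:moderate},
\[
L^{-2}\int_0^T\E\lambda(z_t,p_t)\,dt\le C\En T+C\En^{3/2}L^2\le C\En T .\qedhere
\]
\end{proof}

\subsection{Simulation}

\begin{proof}[Proof of Proposition~\ref{prop:kin}]
It remains to simulate each flight and bounce with $L^C$ queries. During a flight, $x_t$ is affine and $s_t$ is concave. Hence $\omega(t)=\varphi(u(z_t))$ is convex, and the rate $\lambda=(\omega')_+$ is nondecreasing. Put $\bar\lambda=e^{L^2}$ and $\zeta=e^{-L^3}$. We simulate the rate
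\[
\hat\lambda(t)=\min\Big\{\bar\lambda,\ \frac{(\omega(t+\zeta)-\omega(t))_+}{\zeta}\Big\},
\]
which is also nondecreasing and costs two values of $U$.

There are $O(L^2)$ levels $2^j/T$, $j\ge0$, up to $\bar\lambda$. Locate by bisection, to within $1/\bar\lambda$, the time at which $\hat\lambda$ crosses each level. This costs $O(L^4)$ queries. It gives a piecewise constant upper bound on $\hat\lambda$ that never exceeds $\bar\lambda$, and is at most $2\hat\lambda+1/T$ outside intervals of total length $O(L^2)/\bar\lambda$. Poisson thinning then samples the first event of rate $\hat\lambda$ exactly, with $O(L^2)$ proposals in expectation. One further gradient gives the normal in \eqref{eq:bounce}.

Couple this simulation with the exact process. The two can separate in three ways.
\begin{enumerate}
\item The exact process bounces outside $\mathcal G$. By \eqref{eq:moderate}, this has probability at most $T\delta$ per epoch. On $\mathcal G$ we have $\lambda\le\bar\lambda$, so the cap on the rate has no other effect.
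\item The clocks with rates $\hat\lambda$ and $\lambda\wedge\bar\lambda$ disagree. By convexity, $(\lambda\wedge\bar\lambda)(t)\le\hat\lambda(t)\le(\lambda\wedge\bar\lambda)(t+\zeta)$. So this has probability at most $\zeta\bar\lambda$ per flight.
\item The gradient error changes the outcome of a bounce. On $\mathcal G$, the law of the right side of \eqref{eq:bounce} has a density that is Lipschitz in $n$, in $L^1$ norm, with constant $e^{CL}/\vartheta$. Since $|\nabla u|\ge1$, this has probability at most $e^{CL+L^2-L^3}$ per bounce.
\end{enumerate}
By Lemma~\ref{lem:count}, the expected number of flights over all epochs is at most $d^{3/2}L^C\le e^L$. So the processes separate with probability at most $e^{-30L}$, and the expected number of queries before separation is at most $d^{3/2}L^C$. Together with the entropy decay above, this proves the proposition.
\end{proof}

\end{document}
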